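# Shattered Cycles Characterize Learnable Ranking on Countable Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the ranking model of Rudin, Cortes, Mohri and Schapire, a learner draws $m$ instances, sees which pairs among them are "crucial", and outputs a ranking function. Any pair may be left uncompared. We determine which families of preferences can be learned in this model, for countable instance spaces and randomized algorithms with no limit on computation. For each $\ell\ge2$ we define a dimension $d_\ell$ that measures shattering around a directed cycle of length $\ell$. A family is learnable if and only if every $d_\ell$ is finite. If $d_g$ is the first infinite one, the minimax probability that a random pair is both crucial and misranked tends to a limit between $1/(4g^2)$ and $25/(g-1)^2$.

Learning to orient crucial pairs one at a time, without producing a list, is possible if and only if $d_2$ is finite. Each later dimension is a separate obstruction, even for consistent preferences. For the preferences that a given function class ranks with a given positive margin, the obstructions collapse to one, and general ranking is learnable exactly when bipartite ranking is.

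## 1 Introduction

Nora wants a ranked list of the movies in a very large catalogue. She likes some and dislikes the rest, for reasons nobody can predict, and she makes only three kinds of comparison. A drama she likes beats a comedy she dislikes, a comedy she likes beats a cartoon she dislikes, and a cartoon she likes beats a drama she dislikes. The pairs she compares are her "crucial pairs".

Nora is consistent, since a list with the liked movies on top satisfies every crucial pair. Her verdict on a crucial pair can even be predicted without data, from the genres alone. Yet we cannot learn a good list for her. We do not know which unseen movies she likes, so we must break the cycle of genres somewhere, and in the worst case we misrank a third of her crucial pairs. With a hundred genres in the cycle, 99% expected accuracy needs no data, and no sample size guarantees more.

This example belongs to the model of Rudin et al. [18], where movies are drawn independently, all pairs of drawn movies are labeled, and the set of crucial pairs is arbitrary. Their margin bound, developed further in [19], gives a sufficient condition for generalization in terms of a covering number. We ask for a condition that is both necessary and sufficient. Which families of preferences can be learned, and how well can one do on the others?

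Earlier theories do not answer this question. Agarwal and Roth [1] give conditions for learnability in the bipartite case. Clémençon et al. [5] analyze empirical minimization over classes of bounded complexity. Alon et al. [3] show that the VC dimension characterizes learnability of partially defined concepts, but their labels belong to single instances.

Coregliano and Malliaris [7] use the same sampling of pairs as [18]. They treat totally defined labels, through the VC dimension of the "slices" obtained by fixing one instance. Slices do not capture the difficulty when we only need to orient the crucial pairs. Under a bipartite preference a fixed movie never both wins and loses, so the slices have dimension one as partial concepts, although arbitrary bipartite preferences cannot be learned.

Another line of work first learns a preference function on pairs and then converts it to a list [6]. For bipartite preferences and for total orders, the conversion loses at most a constant factor [2, 4]. Nora shows that this fails for general crucial pairs. The underlying fact, that an average of acyclic preferences poses a feedback arc set problem, was used by Duchi et al. [8] in their study of surrogate losses.

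We prove that cycles like Nora's are the only obstruction to learning. Section 3 defines the cycle dimensions and bounds the minimax loss from both sides. Section 4 treats preference functions and gives examples that show the bounds on the limiting loss are sharp. Section 5 shows that long cycles need many unrelated comparisons, which explains why they play no separate role in the margin-based and bipartite theories.

Our contributions, for countable instance spaces and without regard to computation, are: 1) a characterization of learnable ranking, with the limiting loss of every other family determined up to a universal constant factor, 2) a different characterization for preference functions, and 3) an exact condition for learning to rank at a given margin.

## 2 Notation

The instance space $\mathcal X$ is finite or countable, and no bound will depend on its size. We write $[n]=\{1,\dots,n\}$. A *truth function* is a map $\pi:\mathcal X\times\mathcal X\to\{0,1\}$ with $\pi(x,x')+\pi(x',x)\le1$, so that $\pi(x,x)=0$. The pair $(x,x')$ is *crucial* if $\pi(x,x')=1$. We call $\pi$ *consistent* if its crucial pairs form no directed cycle.

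The algorithm knows a nonempty family $\Pi$ of truth functions. It receives $x_1,\dots,x_m$, drawn iid from an unknown distribution $D$, together with all values $\pi(x_i,x_j)$ for an unknown $\pi\in\Pi$. It may use randomness and may output any ranking function $f:\mathcal X\to\mathbb R$. The loss is
$$L(f,\pi):=\mathbb P_{x,x'\sim D}\{\pi(x,x')=1,\ f(x)\le f(x')\}.$$
The minimax loss and its limit are
$$e_m(\Pi):=\inf_{\text{algorithms}}\ \sup_{D,\ \pi\in\Pi}\mathbb E\,L(f,\pi),\qquad e(\Pi):=\lim_{m\to\infty}e_m(\Pi).$$
We call $\Pi$ *learnable* if $e(\Pi)=0$.

The misranking probability of [18] is $L/E$, where $E:=\mathbb P\{\pi(x,x')=1\}$. Since $L\le E$, Markov's inequality shows that $\Pi$ is learnable exactly when the misranking probability can be made small with high confidence, using a sample size that depends only on the accuracy, the confidence and a lower bound on $E$. This is the form of the guarantee in [18].

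We use one concentration fact. Let $Y$ be a function of independent variables that changes by at most $c_i$ when the $i$th variable changes, and let $c=\sum_ic_i^2$. Then $Z=\mathbb EY-Y$ satisfies $\mathbb Ee^{\lambda Z}\le e^{\lambda^2c/8}$ for $\lambda>0$ [15]. By Jensen's inequality, any $M$ variables that satisfy this estimate obey
$$\mathbb E\max_{i\le M}Z_i\le\sqrt{c\ln M/2}.\tag{1}$$

For example, suppose we choose, among $M$ given ranking functions, one that misranks the fewest crucial pairs in a fresh sample of size $n\ge2$. By (1) with $c=4/n$, its expected loss exceeds the best of the $M$ losses by at most $\sqrt{2\ln M/n}$. We call this step *validation*.

## 3 A Cycle-Based Bound for Ranking

An *$\ell$-cycle of width $k$* is an array of instances $x_{i,a}$, not necessarily distinct, with $i\in\mathbb Z_\ell$ and $a\in[k]$. The entries with first index $i$ form *layer* $i$. A *pattern* $\sigma$ assigns a sign $\sigma_{i,a}\in\{+,-\}$ to every position. A truth function $\pi$ *realizes* $\sigma$ if
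$$\pi(x_{i,a},x_{i+1,b})=1\quad\text{whenever }\sigma_{i,a}=+\text{ and }\sigma_{i+1,b}=-.$$
Nothing is required of other pairs. In Nora's case, layers are genres and signs say which movies she likes.

The cycle is *shattered* if every pattern is realized by some member of $\Pi$. For $\ell\ge1$, let $d_\ell$ be the supremum of the widths of shattered $\ell$-cycles, or $0$ if there are none. The *girth* of $\Pi$ is
$$g:=\min\{\ell\ge2:\ d_\ell=\infty\},$$
with $g=\infty$ if there is no such $\ell$. Deleting the same number of positions from every layer preserves shattering. Splitting a shattered $1$-cycle into $\ell$ layers shows that $d_\ell\ge\lfloor d_1/\ell\rfloor$.

For a loopless digraph $G$ on $n$ vertices, let $\operatorname{fas}(G)$ be the least number of arcs whose removal makes $G$ acyclic. For $\ell\ge3$, let $\beta_\ell$ be the supremum of $\operatorname{fas}(G)/n^2$ over digraphs with no directed cycle shorter than $\ell$. Put $\beta_2:=1/4$. Fox, Keevash and Sudakov [12, Corollary 1.3] proved that
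$$\beta_\ell\le25/(\ell-1)^2.\tag{2}$$

**Theorem 1.** *Let $\Pi$ be a nonempty family of truth functions on a countable set, and let $m,k\ge1$.*

*(a) If $\ell\ge2$ and $d_\ell\ge k$, then*
$$e_m(\Pi)\ge\frac1{4\ell^2}-\frac{m}{\sqrt{\ell^3k}}.$$

*(b) If $r\ge2$ and $d_\ell<k$ for $2\le\ell\le r$, then*
$$e_m(\Pi)\le\beta_{r+1}+16\,m^{-1/(45rk^3)}.$$

The main step toward (b) is Lemma 1 in Section 4.1, and the proof is completed in Appendix A.

*Proof (of Theorem 1(a)).* Fix a shattered $\ell$-cycle of width $k$, and let $\pi_\sigma\in\Pi$ realize $\sigma$. Let $D$ be the law of the instance at a uniformly random position, and choose $\sigma$ uniformly. For every $f$,
$$L(f,\pi_\sigma)\ge\Lambda(f,\sigma):=\frac1{(\ell k)^2}\sum_{i,a,b}\mathbf 1\big[\sigma_{i,a}=+,\ \sigma_{i+1,b}=-,\ f(x_{i,a})\le f(x_{i+1,b})\big].$$

There are $k^\ell$ ways to select one position in each layer. Each selection contains a step from one layer to the next along which $f$ does not decrease. A given step lies in $k^{\ell-2}$ selections, so there are at least $k^2$ such steps. Hence $\mathbb E_\sigma\Lambda(f,\sigma)\ge1/(4\ell^2)$ for each fixed $f$.

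Changing one sign changes $\Lambda$ by at most $1/(\ell^2k)$, so (1) applies with $c=1/(\ell^3k)$. Condition on the sampled instances and on the algorithm's randomness, both of which are independent of $\sigma$. The sample has at most $3^{m(m-1)/2}$ labelings, so there are at most that many outputs. By (1), the expected value of $\Lambda$ at the actual output is at least $1/(4\ell^2)-m/\sqrt{\ell^3k}$. ∎

**Corollary 1.** *A nonempty family on a countable set is learnable if and only if $d_\ell<\infty$ for every $\ell\ge2$. If its girth $g$ is finite, then*
$$\frac1{4g^2}\le e(\Pi)\le\beta_g\le\frac{25}{(g-1)^2}.$$

*Proof.* For the lower bound, let $k\to\infty$ in (a). For the upper bound with $3\le g<\infty$, use (b) with $r=g-1$. For $g=2$, a fair coin toss between any linear order and its reverse has expected loss $E/2\le1/4$. If $g=\infty$, then (b) and (2) give $e(\Pi)\le25/r^2$ for every $r\ge2$. ∎

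The upper bound also applies when the truth lies outside $\Pi$, for instance when it contains some inconsistent judgments.

**Corollary 2.** *Let $\Pi$ be as in Theorem 1, and let $n\ge2$. Some algorithm that uses $m+n$ instances satisfies, for every $D$ and every truth function $\pi$,*
$$\mathbb E\,L(f,\pi)\le\inf_{p\in\Pi}\mathbb P\{\pi(x,x')=1,\ p(x,x')=0\}+e_m(\Pi)+\frac{2m}{\sqrt n}.$$

*Proof.* Take an algorithm for $\Pi$ with worst-case expected loss at most $e_m(\Pi)+m/(2\sqrt n)$. Run it on every labeling of the first $m$ instances, and validate on the other $n$. For each $p\in\Pi$, one of the labelings is that of $p$, and the corresponding output $f_p$ has $L(f_p,\pi)\le\mathbb P\{\pi=1,p=0\}+L(f_p,p)$. Validation adds at most $m\sqrt{\ln3/n}$. ∎

## 4 Preference Functions and Ranking Functions

### 4.1 Learning a Preference Function

A *preference function* is a map $q:\mathcal X\times\mathcal X\to\{0,1\}$ with $q(x,x')+q(x',x)\le1$. It need not be transitive. Its loss is $\mathbb P\{\pi(x,x')=1,\ q(x,x')=0\}$.

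**Theorem 2.** *Let $\Pi$ be a nonempty family on a countable set, and allow algorithms to output preference functions. If $d_2<\infty$, the minimax loss tends to $0$. If $d_2=\infty$, it is at least $1/16$ for every $m$.*

We begin with a reduction that serves both theorems. Breaking ties cannot increase the loss, and every countable linear order embeds in $\mathbb R$. We may therefore regard ranking functions as linear orders. The linear orders and the preference functions are both compact subsets of $\{0,1\}^{\mathcal X\times\mathcal X}$.

An algorithm assigns a probability measure on outputs to each of the countably many samples. Algorithms thus form a compact convex set in the product of the weak topologies. For fixed $(D,\pi)$ the expected loss is affine in the algorithm. It is also continuous, being a uniformly convergent sum over samples and pairs.

The minimax theorem [11] allows a minimum over a compact convex set to be exchanged with a supremum over a convex set, when the payoff is affine in both variables and continuous in the first. So, for an upper bound, *we may assume that $(D,\pi)$ is drawn from a finitely supported prior known to the algorithm.*

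Fix such a prior. All instances below are iid from $D$, conditionally on $(D,\pi)$. Let $S_j$ be the labeled sample of size $j$, let $u_1,u_2,\dots$ be fresh instances, and define
$$w_j(x,x'):=\mathbb P\{\pi(u_1,u_2)=1\mid S_j,\ u_1=x,\ u_2=x'\},$$
with value $0$ on null events. In particular $w_j(x,x)=0$. For any $w:\mathcal X\times\mathcal X\to[0,1]$, its density of $\ell$-cycles is
$$\operatorname{cyc}_\ell(w):=\mathbb E_{z_1,\dots,z_\ell\sim D}\ w(z_1,z_2)\,w(z_2,z_3)\cdots w(z_\ell,z_1).$$

**Lemma 1.** *Suppose $r\ge2$ and $d_\ell<k$ for $2\le\ell\le r$, and let $0<\delta<1$. For every finitely supported prior there is a sample size*
$$j\le8(rk)^4\,4^{rk}\,\delta^{-3k^3}$$
*such that $\mathbb E\operatorname{cyc}_\ell(w_j)\le2\delta$ for $2\le\ell\le r$.*

A pattern imposes $\ell$ requirements, one for each pair of consecutive layers, and these involve disjoint sets of positions. At a suitable sample size they are nearly independent under the posterior. If each were plausible separately, a single truth function would meet them all. The way we obtain near independence is adapted from the conditioning arguments of [16, 17], and the counting step follows Erdős [9].

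*Proof.* Put
$$\xi:=\delta^{k^3},\qquad N:=\lceil(rk)^2/\xi\rceil,\qquad \eta:=\xi/(2r2^{rk}).$$

*Choosing the sample size.* For disjoint index sets $P,P'$, let
$$B(P,P'):=\prod_{s\in P,\ t\in P'}\pi(u_s,u_t),$$
which equals $1$ if either set is empty. For each $(a,b)\in[k]^2$ fix one choice with $|P|=a$ and $|P'|=b$, and set
$$\Phi(j):=\sum_{a,b}\big\|\mathbb E\big(B(P,P')\mid S_j,u_{P\cup P'}\big)\big\|_2^2.$$
Each summand is nondecreasing in $j$, and $0\le\Phi\le k^2$. So some multiple $j\le Nk^2/\eta^2$ of $N$ satisfies $\Phi(j+N)-\Phi(j)\le\eta^2$. This $j$ obeys the stated bound.

Let $\mathcal G$ be the $\sigma$-field generated by $S_j$ and the unlabeled instances $u_1,\dots,u_N$. Consider $B=B(P,P')$ with $P,P'\subseteq[N]$ of size at most $k$. Let $\mathcal G_B^-$ be generated by $S_j$ and $u_{P\cup P'}$. Let $\mathcal G_B^+$ be generated by $u_{P\cup P'}$ and the fully labeled sample that consists of the $j$ training instances and all $u_s$ with $s\in[N]\setminus(P\cup P')$.

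Then $\mathcal G_B^-\subseteq\mathcal G\subseteq\mathcal G_B^+$, and the labeled sample in $\mathcal G_B^+$ has size at most $j+N$. Exchangeability and the orthogonality of martingale increments give
$$\|\mathbb E(B\mid\mathcal G_B^\pm)-\mathbb E(B\mid\mathcal G)\|_2\le\eta.\tag{3}$$

*Near independence.* Let $B_1,\dots,B_\ell$ be variables of this kind on pairwise disjoint index sets. The product $C=B_1\cdots B_{i-1}$ is measurable with respect to $\mathcal G_{B_i}^+$. Therefore
$$\mathbb E(CB_i\mid\mathcal G)-\mathbb E(C\mid\mathcal G)\,\mathbb E(B_i\mid\mathcal G)=\mathbb E\Big(C\,\big[\mathbb E(B_i\mid\mathcal G_{B_i}^+)-\mathbb E(B_i\mid\mathcal G)\big]\ \Big|\ \mathcal G\Big).$$
By (3), the right side has $L_1$ norm at most $\eta$. Telescoping yields
$$\Big\|\mathbb E\Big(\prod_iB_i\ \Big|\ \mathcal G\Big)-\prod_i\mathbb E(B_i\mid\mathcal G)\Big\|_1\le\ell\eta.\tag{4}$$

Now fix $2\le\ell\le r$ and disjoint $k$-element sets $P_i\subseteq[N]$, $i\in\mathbb Z_\ell$. The instances they index form an $\ell$-cycle of width $k$. A pattern $\sigma$ splits each $P_i$ into $P_i^+$ and $P_i^-$. The variables $B_i^\sigma:=B(P_i^+,P_{i+1}^-)$ have disjoint index sets, and their product is $1$ exactly when $\pi$ realizes $\sigma$.

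Since $d_\ell<k$, for every value of $u_1,\dots,u_N$ some pattern is realized by no member of $\Pi$. For that pattern, $\mathbb E(\prod_iB_i^\sigma\mid\mathcal G)=0$. Also $B(P_i,P_{i+1})\le B_i^\sigma$ for every $\sigma$. Hence, almost surely,
$$\prod_i\mathbb E\big(B(P_i,P_{i+1})\mid\mathcal G\big)\le\sum_\sigma\Big|\mathbb E\Big(\prod_iB_i^\sigma\ \Big|\ \mathcal G\Big)-\prod_i\mathbb E(B_i^\sigma\mid\mathcal G)\Big|.$$
Taking expectations and using (4),
$$\mathbb E\prod_i\mathbb E\big(B(P_i,P_{i+1})\mid\mathcal G\big)\le2^{\ell k}\ell\eta\le\xi/2.\tag{5}$$

*Counting cycles.* Given $\mathcal G$, draw truth functions $\pi_i$, $i\in\mathbb Z_\ell$, independently from the conditional law of $\pi$. Holding these fixed, fill an $\ell$-cycle of width $h$ with instances $u_s$, using independent uniform indices $s\in[N]$. Let $T_h$ be the probability that, for each $i$, all pairs from layer $i$ to layer $i+1$ are crucial for $\pi_i$.

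We claim that $T_k\ge T_1^{k^3}$. Partition $\mathbb Z_\ell$ into at most three sets, none containing two consecutive layers. Widen the layers from $1$ to $k$, one set at a time. At each stage, condition on the indices in the layers outside the current set. If the conditional probability of success was $p$, it becomes $p^k$. Jensen's inequality, applied at each stage, proves the claim.

The $\ell k$ indices collide with probability at most $(\ell k)^2/(2N)\le\xi/2$. When they are distinct, (5) applies. So $\mathbb ET_k\le\xi$, and Jensen's inequality gives $\mathbb ET_1\le\delta$.

Restrict $T_1$ to distinct indices and use exchangeability. Reading $u_{\ell+1}$ as $u_1$, we get
$$\mathbb E\prod_{i=1}^\ell\mathbb E\big(\pi(u_i,u_{i+1})\mid\mathcal G\big)\le\delta+\frac{\ell^2}{2N}.$$
By (3), replacing each factor with $w_j(u_i,u_{i+1})$ costs at most $\ell\eta$ in total. Thus
$$\mathbb E\operatorname{cyc}_\ell(w_j)\le\delta+\frac{\ell^2}{2N}+\ell\eta\le\delta+\xi\le2\delta.\qquad∎$$

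*Proof (of Theorem 2).* Suppose $d_2<k$. Apply Lemma 1 with $r=2$, write $w=w_j$, and output $q(x,x')=\mathbf 1[w(x,x')>w(x',x)]$. By the definition of $w$, the expected loss is
$$\mathbb E\big[w(u_1,u_2)\,\mathbf 1[w(u_1,u_2)\le w(u_2,u_1)]\big]\le\mathbb E\sqrt{w(u_1,u_2)\,w(u_2,u_1)}\le\sqrt{2\delta}.$$
The bound on $j$ does not depend on the prior, so the minimax loss tends to $0$.

If $d_2=\infty$, repeat the proof of Theorem 1(a) with $\ell=2$, replacing the event $f(x)\le f(x')$ by $q(x,x')=0$. That proof needs only that $q$ vanishes on at least one of any two opposite pairs. ∎

### 4.2 Bipartite Preferences with Missing Comparisons

We next show that none of the dimensions $d_2,d_3,\dots$ is controlled by the earlier ones, and that both $1/(4g^2)$ and $\beta_g$ occur as limits. We also show that learnable families can require very large samples.

**Theorem 3.** *There are families on countable sets with the following properties. In (a), (c) and (d), every truth function is consistent.*

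*(a) For each $g\ge2$, a family of girth $g$ with $e(\Pi)=1/(4g^2)$. If $g\ge3$, one fixed preference function has loss zero on the whole family.*

*(b) For each $g\ge2$, a family of girth $g$ with $e(\Pi)=\beta_g$.*

*(c) For each $k\ge2$, a family with $d_\ell<k$ for all $\ell\ge2$ and $e_m(\Pi)\ge(4m)^{-2/(k+1)}/128$ for all $m\ge1$.*

*(d) For each sequence $a_m\to0$, a learnable family with $e_m(\Pi)\ge a_m$ for infinitely many $m$.*

*Proof.* Let $H$ be a loopless digraph on $\mathcal X$. For each sign assignment $\tau:\mathcal X\to\{+,-\}$, declare crucial the arcs of $H$ that go from a positive to a negative instance. Let $\Pi_H$ be the resulting family. All its members are consistent.

If $\Pi_H$ shatters an $\ell$-cycle with $\ell\ge2$, then $H$ contains every arc from each layer to the next. Moreover, the instances within a layer are distinct. Otherwise we could give two copies of one instance opposite signs and use both signs in every other layer. That instance would then have to both win and lose.

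(a) Let $\mathcal X$ consist of $g$ infinite genres, indexed by $\mathbb Z_g$. Let $H$ consist of all arcs from each genre to the next. Closed walks have length divisible by $g$, so $d_\ell=0$ for $2\le\ell<g$, while $d_g=\infty$. For $g\ge3$, $H$ itself is a preference function with loss zero.

Let $f_i$ list the genres from the top in the order $i+1,i+2,\dots,i$. Its loss is the mass of the positive part of genre $i$ times the mass of the negative part of genre $i+1$. These $2g$ masses sum to one, so some $f_i$ has loss at most $1/(4g^2)$. Validation and Corollary 1 give $e(\Pi_H)=1/(4g^2)$.

(b) For $g\ge3$, let $\Pi$ consist of a single truth function, the disjoint union of all finite digraphs with no directed cycle shorter than $g$. Then $d_\ell=0$ for $2\le\ell<g$. Repeating the vertices of a directed $g$-cycle shows that $d_g=\infty$. If $D$ is uniform on one of these digraphs $G$, with $n$ vertices, every $f$ has loss at least $\operatorname{fas}(G)/n^2$. So $e(\Pi)\ge\beta_g$, and Corollary 1 gives equality.

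For $g=2$, take all linear orders of $\mathbb N$. Let $D$ be uniform on $[n]$ and order $[n]$ uniformly at random. Each pair of distinct unsampled instances is then oriented by a fair coin, given the sample. Letting $n\to\infty$ gives $e_m=1/4$.

(c) We use the deletion argument of [10]. A random graph on $n\ge2$ vertices with edge probability $p=n^{-2/(k+1)}/2$ has at least $pn^2/4$ edges in expectation. It has at most $n^{2k}p^{k^2}\le pn^2/8$ copies of $K_{k,k}$ in expectation. So some $K_{k,k}$-free graph on $n$ vertices has at least $n^{2-2/(k+1)}/16$ edges. Let $H$ be the disjoint union of one such graph for each $n$, with every edge directed both ways. Then $d_\ell<k$ for $\ell\ge2$.

Take $D$ uniform on the graph with $n=4m$ vertices, and choose their signs independently and uniformly. With probability at least $1/2$, neither endpoint of a given edge is sampled. In that case $f$ is independent of their signs, and the edge gives a misranked crucial pair with probability at least $1/4$. Each edge thus contributes at least $1/(8n^2)$ to the expected loss.

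(d) For each $\ell\ge2$, choose $m_\ell\ge\ell$ with $a_{m_\ell}\le1/(8\ell^2)$. Let $H$ have one component for each $\ell$, namely a cycle of $\ell$ genres with $64\ell m_\ell^2$ instances in each genre. Theorem 1(a) gives $e_{m_\ell}\ge1/(8\ell^2)$. For $j\ge2$, a shattered $j$-cycle lies in a component whose length divides $j$. There are finitely many such components, each finite, so $d_j<\infty$. By Corollary 1 the family is learnable. ∎

Part (a) justifies the claims about Nora. A uniformly random $f_i$ has expected misranking probability $1/g$ whenever $E>0$. In the proof of Theorem 1(a) for this family, $E\to1/(4g)$ in probability as the width grows. So the worst-case expected misranking probability is exactly $1/g$ at every sample size.

Suppose that $d_\ell<k$ for all $\ell\ge2$. By Theorem 1(b), $2^{O(k^3)}$ instances suffice for loss $1/512$, and by part (c), $2^{k-1}$ can be necessary. Exponential dependence on the dimensions is therefore unavoidable. We have not determined the correct power of $k$ in the exponent.

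## 5 Margins and the Bipartite Problem

Call a list of crucial pairs $(a_1,b_1),\dots,(a_t,b_t)$ *independent* if $\pi(a_i,b_j)=0$ whenever $i\ne j$. The truth functions in Theorem 3(a) have up to $g$ independent pairs, one from each genre. The next theorem shows that a finite girth $g\ge3$ requires this many.

**Theorem 4.** *Let $\Pi$ be a nonempty family on a countable set, no member of which has more than $t\ge1$ independent crucial pairs. Then $\Pi$ is learnable if and only if $d_1,\dots,d_t$ are finite. If it is not learnable, its girth is at most $\max(2,t)$.*

*Proof.* If one of $d_1,\dots,d_t$ is infinite, then $g\le\max(2,t)$, since $d_2\ge\lfloor d_1/2\rfloor$. By induction and Corollary 1, it remains to prove the following: if $\ell>t$ and $d_j<k$ for $1\le j<\ell$, then $d_\ell<\infty$.

We use the product Ramsey theorem [14]. It states that, for given $\ell$, $h$, $W$ and number of colors, the following holds for large $W'$. Every coloring of the $\ell$-tuples of $h$-element subsets of $[W']$ is constant on the tuples taken from some $W$-element sets $A_1,\dots,A_\ell\subseteq[W']$.

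Suppose $d_\ell=\infty$, and take a very wide shattered $\ell$-cycle. Select $k$ positions in each layer, listed in increasing order. For a cyclic interval $I\subset\mathbb Z_\ell$ with $1\le|I|<\ell$, the selected positions in the layers of $I$ form an $|I|$-cycle of width $k$. Some pattern $\sigma^I$ on this cycle is realized by no member of $\Pi$. Color the selection by the list $(\sigma^I)_I$. By the Ramsey theorem with $h=k$, we may pass to a shattered $\ell$-cycle of width $kW$, with $W$ as large as we wish, on which every selection has the same list.

Divide layer $i$ into $W$ consecutive blocks of $k$ positions, and put the pattern $\sigma^{\{i\}}$ on each block. Let $\pi\in\Pi$ realize the resulting pattern on the $\ell$-cycle. Viewed as a $1$-cycle, a block carries a pattern that $\pi$ does not realize. So block $c$ of layer $i$ contains a positive entry $x^+_{i,c}$ and a negative entry $x^-_{i,c}$ with
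$$\pi(x^+_{i,c},x^-_{i,c})=0.\tag{6}$$

Choose a block $c_i$ in each layer. The $\ell$ pairs $(x^+_{i,c_i},x^-_{i+1,c_{i+1}})$ are crucial. Since $\ell>t$, they are not independent, so
$$\pi(x^+_{i,c_i},x^-_{j,c_j})=1\quad\text{for some }i\text{ and some }j\ne i+1.$$
By (6), also $j\ne i$. Color the choice of blocks by $(i,j)$. The Ramsey theorem with $h=1$ gives $k$ blocks in each layer and one pair $(i,j)$ such that $\pi(x^+_{i,c},x^-_{j,c'})=1$ for all retained blocks $c$ of layer $i$ and $c'$ of layer $j$.

The interval $I=(j,j+1,\dots,i)$ has fewer than $\ell$ layers. From each retained block in these layers, select $x^+$ or $x^-$ according to the sign prescribed by $\sigma^I$. On the resulting $|I|$-cycle, $\pi$ meets the requirements between consecutive layers of $I$, because it realizes the pattern on the $\ell$-cycle. It meets the closing requirement from layer $i$ to layer $j$ by the choice of $(i,j)$. Thus $\pi$ realizes $\sigma^I$, a contradiction. ∎

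We can now give the exact condition for the setting of the margin bound in [18]. Let $\mathcal F$ be a class of real functions and let $\theta>0$. Let $\Pi_\theta(\mathcal F)$ consist of the truth functions for which some $f\in\mathcal F$ has $f(x)-f(x')\ge\theta$ on every crucial pair. Call a truth function *bipartite* if its crucial pairs form a product $Y_+\times Y_-$ of disjoint sets.

**Corollary 3.** *For any nonempty class $\mathcal F$ on a countable set and any $\theta>0$, the following are equivalent.*

1. *The family $\Pi_\theta(\mathcal F)$ is learnable.*
2. *The family of its bipartite members is learnable.*
3. *There is a bound on the size of finite sets $A$ with this property: for every $A'\subseteq A$, some $f\in\mathcal F$ has $f(x)-f(x')\ge\theta$ for all $x\in A'$ and $x'\in A\setminus A'$.*

*Proof.* For both families, condition 3 says that $d_1<\infty$. So 1 implies 2, and 2 implies 3.

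For the remaining implication, note that $\Pi_\theta(\mathcal F)$ has the same dimensions as the family of truth functions $\pi_f(x,x')=\mathbf 1[f(x)-f(x')\ge\theta]$, $f\in\mathcal F$. Two crucial pairs $(a_1,b_1)$ and $(a_2,b_2)$ of $\pi_f$ are never independent, because
$$\big(f(a_1)-f(b_2)\big)+\big(f(a_2)-f(b_1)\big)\ge2\theta.$$
Apply Theorem 4 with $t=1$, and then Corollary 1. ∎

The class $\mathcal F$ need not be bounded, and the same $\theta$ appears in all three conditions.

To compare with [18], suppose that $\mathcal N$ balls of $L_\infty$ radius less than $\theta/2$ cover $\mathcal F$. For a set $A$ as in condition 3, each subset is ranked strictly above its complement by some center. One center does this for at most $|A|+1$ subsets, so $2^{|A|}\le(|A|+1)\mathcal N$. A finite cover therefore implies condition 3. The converse fails: the functions $\mathbf 1[x\ge a]$ on the integers have $d_1=1$ at $\theta=1$, and they admit no such finite cover.

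## A Proof of Theorem 1(b)

Lemma 1 supplies a weight on pairs that has few short cycles. It remains to produce a ranking of all of $\mathcal X$ without knowing $D$. The next lemma adapts the sampling method of Goldreich, Goldwasser and Ron [13] for dense partition problems.

**Lemma 2.** *Let $R:\mathcal X\times\mathcal X\to\{0,1\}$ satisfy $R(x,x)=0$. Let $K\ge3$ be an integer and $n=K^{10}$. Draw $v_1,\dots,v_n$ iid from $D$, and let $G$ be the digraph on $[n]$ with arcs $\{(i,j):R(v_i,v_j)=1\}$. From $R$ and these instances one can form a random ranking function $f$ with*
$$\mathbb E\,L(f,R)\le\mathbb E\operatorname{fas}(G)/n^2+6/K.$$

*Proof.* A *soft ranking* $\varphi$ assigns to each point a probability distribution on the levels $[K]$. We regard a function into $[K]$ as a soft ranking made of point masses. For soft rankings of $[n]$, define the bilinear form
$$Q(\varphi,\psi):=\frac1{n^2}\sum_{i,j}R(v_i,v_j)\sum_{a\le b}\varphi_i(a)\,\psi_j(b),\qquad Q(\varphi):=Q(\varphi,\varphi).$$
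A soft ranking of $\mathcal X$ gives one of $[n]$ through $i\mapsto v_i$.

*The candidates.* Let $s=K^4$. A list $(j_1,b_1),\dots,(j_s,b_s)\in[n]\times[K]$ defines a weak ranker $h:\mathcal X\to[K]$. It places $x$ at the least level $a$ that minimizes
$$\hat c_x(a):=\frac1s\sum_{p=1}^s\Big(R(x,v_{j_p})\,\mathbf 1[a\le b_p]+R(v_{j_p},x)\,\mathbf 1[b_p\le a]\Big).$$
A *candidate* is the uniform mixture of $K$ weak rankers. Candidates have $(nK)^{K^5}$ descriptions in all. We select a candidate $\hat\varphi$ that minimizes $Q$.

*A good candidate exists.* Take an order of $[n]$ that misranks only $\operatorname{fas}(G)$ arcs, and cut it into $K$ equal consecutive groups. This gives $\gamma:[n]\to[K]$ with
$$Q(\gamma)\le\operatorname{fas}(G)/n^2+1/K.$$
We replace $\gamma$ by weak rankers one share at a time. Suppose $t<K$ and the current soft ranking of $[n]$ is
$$\varphi=\big(h_1+\dots+h_t+(K-t)\gamma\big)/K.$$

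Draw the $s$ entries of the next list independently, with $j_p$ uniform and $b_p\sim\varphi_{j_p}$. Let $h$ be the resulting weak ranker, and let $c_i(a)$ be the mean of $\hat c_{v_i}(a)$ over this draw. Expanding the bilinear form,
$$Q\Big(\varphi+\frac{h-\gamma}K\Big)-Q(\varphi)=\frac1{Kn}\sum_i\big[c_i(h(v_i))-c_i(\gamma(i))\big]+\frac{Q(h-\gamma,h-\gamma)}{K^2}.$$

The last term is at most $2/K^2$. Since $h(v_i)$ minimizes $\hat c_{v_i}$, each bracket is at most $\sum_a|\hat c_{v_i}(a)-c_i(a)|$. The summands of $\hat c$ lie in $[0,2]$, so this sum has mean at most $K/\sqrt s=1/K$. Hence some list increases $Q$ by at most $3/K^2$. After $K$ steps we reach a candidate, and so
$$Q(\hat\varphi)\le\operatorname{fas}(G)/n^2+4/K.\tag{7}$$

*The selected candidate generalizes.* For a soft ranking of $\mathcal X$, define
$$Q_D(\varphi):=\mathbb E_{x,x'\sim D}\Big[R(x,x')\sum_{a\le b}\varphi_x(a)\,\varphi_{x'}(b)\Big].$$
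Fix a description, and condition on the at most $K^5$ instances that it mentions. The candidate $\varphi$ is then fixed. The conditional mean of $Q(\varphi)$ is at least $Q_D(\varphi)-2(K^5+1)/n$. Replacing one other instance changes $Q(\varphi)$ by at most $2/n$.

The variable $Q_D(\varphi)-Q(\varphi)-2(K^5+1)/n$ therefore satisfies the exponential estimate preceding (1) with $c=4/n$, conditionally and hence unconditionally. Applying (1) over all descriptions,
$$\mathbb E\big[Q_D(\hat\varphi)-Q(\hat\varphi)\big]\le\frac{2(K^5+1)}{K^{10}}+\sqrt{\frac{22\ln K}{K^5}}\le\frac2K,\tag{8}$$
where we used $22\ln K\le K^3$ for $K\ge3$.

Finally, draw $f(x)$ from $\hat\varphi_x$, independently for each $x\in\mathcal X$. Since $R(x,x)=0$, the mean of $L(f,R)$ over this draw is $Q_D(\hat\varphi)$. Combining (7) and (8) proves the lemma. ∎

*Proof (of Theorem 1(b)).* Let $K=\lfloor m^{1/(45rk^3)}\rfloor$. The bound is trivial if $K<3$, so assume $K\ge3$. By the reduction in Section 4.1, we may fix a finitely supported prior.

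Apply Lemma 1 with $\delta=1/(4K^{11r+1})$, and put
$$R(x,x'):=\mathbf 1[w_j(x,x')\ge1/K].$$
Then apply Lemma 2 to $R$ and $n=K^{10}$ further instances. We have $8(rk)^44^{rk}\le K^{5rk}$ and $1/\delta\le K^{13r}$. The number of instances used is thus at most
$$K^{44rk^3}+K^{10}\le K^{45rk^3}\le m.$$

Few crucial pairs lie outside $R$. By the definition of $w_j$,
$$\mathbb P\{\pi(u_1,u_2)=1,\ R(u_1,u_2)=0\}=\mathbb E\big[w_j(u_1,u_2)\,\mathbf 1[w_j(u_1,u_2)<1/K]\big]\le1/K.$$

Also $R\le Kw_j$. So the probability that $G$ contains a directed cycle of length at most $r$ is at most
$$\sum_{\ell=2}^rn^\ell\,\mathbb E\operatorname{cyc}_\ell(R)\le2\delta\sum_{\ell=2}^r(nK)^\ell\le4\delta K^{11r}=\frac1K.$$
When there is no such cycle, $\operatorname{fas}(G)\le\beta_{r+1}n^2$. Hence $\mathbb E\operatorname{fas}(G)/n^2\le\beta_{r+1}+1/K$.

Adding these contributions,
$$\mathbb E\,L(f,\pi)\le\frac1K+\mathbb E\,L(f,R)\le\beta_{r+1}+\frac8K\le\beta_{r+1}+16\,m^{-1/(45rk^3)}.\qquad∎$$
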